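\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\TV}{TV}
\let\hat\widehat

\title{Graph Deconvolution:\\ Graph-Valued Regression without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

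\begin{document}
\maketitle

\begin{abstract}
Graph-valued regression estimates the conditional independence graph $G(x)$ of a Gaussian vector $Y\in\R^p$ given $X=x$. Existing methods need the precision matrix to vary regularly with $x$. We show that no such regularity is required. Suppose only that the means are bounded, the eigenvalues lie in $[1/\Lambda,\Lambda]$, and nonzero partial correlations have magnitude at least $\kappa$. Then the indicator of any edge, or of any graph, can be estimated with arbitrarily small bias from a single observation. It follows that in every mixture of such Gaussians, finite or infinite, the distribution of $Y$ determines the joint distribution of $Y$ and its graph, although the mixing measure is not identifiable. We prove that edge probabilities are estimable at a polynomial rate, with minimax exponent $\Lambda^{-\pi/\kappa}$ up to a power of $\kappa$. When $G(x)$ is given by a dyadic tree with $m$ leaves on $d$ covariates, we obtain the minimax rate $m\log(pd)/n$ for its neighborhoods. We also give a greedy algorithm that recovers the partition exactly.
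\end{abstract}

\section{Introduction}

Let $Y$ be a random vector in $\R^p$ that, given a covariate $X=x$, is Gaussian with mean $\mu(x)$ and precision matrix $\Omega(x)$. The nonzero off-diagonal entries of $\Omega(x)$ form the conditional independence graph $G(x)$. \citet{Liu10} introduced the problem of estimating $G(\cdot)$, together with the partition of the covariate space into the sets on which it is constant, and called it \emph{graph-valued regression}.

The partition is defined by the graph alone. Within one of its elements the means, the variances, and the sizes and signs of the edge weights may all change. Yet the available recovery guarantees require these nuisance parameters to be piecewise constant, smooth, or linear in $x$. The requirement looks unavoidable. Without it each observation has its own mean and precision matrix, neither of which can be estimated. Pooling does not obviously help, since correlations of opposite sign cancel, varying means create new correlations, and infinite Gaussian mixtures are not identifiable.

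We show that the graph can nevertheless be recovered, under bounds on the mean, the spectrum and the weakest edge of the kind used in graph selection without covariates. The main result, Theorem~\ref{thm:main}, provides for each graph $H$ and each $\delta>0$ a bounded function $\varphi$ such that
\[
\bigl|\E\bigl(\varphi(Y)\mid X=x\bigr)-I\bigl(G(x)=H\bigr)\bigr|\le\delta\qquad\text{for all }x,
\]
whatever the functions $\mu(\cdot)$ and $\Omega(\cdot)$ may be. We call $\varphi(Y)$ a \emph{pseudo-response}, and its construction \emph{graph deconvolution}. It turns graph-valued regression into ordinary regression with a bounded response. It also shows that the distribution of $G(X)$ can be learned when $X$ is never observed.

Section~\ref{sec:model} gives the model and reviews earlier work, and Section~\ref{sec:method} defines the estimators. Section~\ref{sec:theory} states the deconvolution theorem, a lower bound matching its exponent, and the consequences for tree partitions. The examples of Section~\ref{sec:examples} show that identifiability fails if any one of the three bounds is dropped.

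\section{Graph-Valued Regression with Arbitrary Parameters}\label{sec:model}

Fix $p\ge2$, $B\ge0$, $\Lambda>1$ and $\kappa\in(0,1)$, and let $V=\{1,\dots,p\}$. Let $\Theta$ be the set of $\theta=(\mu,\Omega)$ such that
\begin{equation}\label{eq:class}
\|\mu\|_\infty\le B,\qquad \Lambda^{-1}I\preceq\Omega\preceq\Lambda I,\qquad
\frac{|\Omega_{ab}|}{\sqrt{\Omega_{aa}\Omega_{bb}}}\notin(0,\kappa)\quad\text{for } a\ne b .
\end{equation}
We write $P_\theta=N_p(\mu,\Omega^{-1})$, and $P_\nu=\int P_\theta\,d\nu(\theta)$ for a measure $\nu$. The graph $G_\theta$ is identified with its edge set. Each row of $\Omega$ has Euclidean norm at most $\Lambda$, and its nonzero entries have magnitude at least $\kappa/\Lambda$. Hence for every vertex $a$,
\begin{equation}\label{eq:degree}
\deg(a)\le\Delta:=\lfloor\Lambda^4/\kappa^2\rfloor,\qquad \sum_{c\neq a}|\Omega_{ac}|\le\Lambda^3/\kappa .
\end{equation}

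We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $X\in\X=[0,1)^d$ and
\begin{equation}\label{eq:model}
Y\mid X=x\ \sim\ P_{\theta(x)},\qquad \theta:\X\to\Theta\ \text{ measurable}.
\end{equation}
Thus $G(x)=G_{\theta(x)}$. Positive constants $c,C$ depend only on $B$ and $\Lambda$, while $c_\kappa,C_\kappa$ may also depend on $\kappa$. Their values may change between lines. Earlier work bears on this model in four ways.

\vskip5pt\noindent{\bf Smoothing and Partition Estimators.}
Kernel methods assume that the parameters are smooth in $x$ \citep{Zhou10,Kolar10,Wang14}. The graphical regression of \citet{ZhangLi23} assumes linearity. The Go-CART estimator of \citet{Liu10} fits one Gaussian to each leaf of a dyadic tree. It satisfies oracle inequalities for the likelihood risk, and it finds a refinement of the true partition when $\mu$ and $\Omega$ are constant on the leaves. All of these methods reach the graph by estimating the parameters. Our assumptions do not contain theirs, because the gap in \eqref{eq:class} prevents an edge from fading out continuously.

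\vskip5pt\noindent{\bf Pooled Estimators.}
\citet{Tran17} select a graph from nonstationary data that are identically distributed within blocks. \citet{Zhang20} apply the graphical lasso to data pooled from many tasks. They assume that the precision matrices are perturbations of a common incoherent matrix, whose inverse is close to the average covariance. In both cases the target is a single graph.

\vskip5pt\noindent{\bf Mixture Models.}
Finite Gaussian mixtures are identifiable \citep{Yakowitz68}, and general ones are not \citep{Teicher60}. \citet{Anandkumar12} learn finite mixtures of discrete graphical models whose union graph has small separators. The closest precedent for our identifiability result is due to \citet{Nguyen26}. For univariate Gaussian mixtures over a compact parameter set, they show that the parts of the mixture on the two sides of a gap in the variance are separately determined. Such parts have different tail behavior. In our problem the variances under different graphs overlap in every direction.

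\vskip5pt\noindent{\bf Conditional Independence Tests.}
Without restrictions, conditional independence given a continuous covariate cannot be tested \citep{Shah20}. A common remedy is smoothness in the covariate \citep{Neykov21}. Our results give uniformly valid and consistent tests from restrictions that apply to each conditional distribution separately.

\section{Graph Deconvolution}\label{sec:method}

The set $\Theta$ grows as $\kappa$ decreases. In constructing the pseudo-responses we may therefore assume $\kappa\le\kappa_0$, for a sufficiently small $\kappa_0=\kappa_0(\Lambda)$.

\subsection{A Complex Coordinate for Covariance Matrices}

For $y\in\R^2\setminus\{0\}$ let $\omega(y)=(y_1+iy_2)/(y_1-iy_2)$, and put $\omega(0)=1$. Let $\Sigma$ be a $2\times2$ covariance matrix with spectrum in $[1/\Lambda,\Lambda]$. On $\R^2=\mathbb C$ its symmetric square root acts as $z\mapsto s(z+w\bar z)$, for some $s>0$ and $w=w(\Sigma)\in\mathbb C$. This map has eigenvalues $s(1\pm|w|)$, so $|w|\le r_0:=(\Lambda-1)/(\Lambda+1)$. Moreover, for $z\neq0$,
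\begin{equation}\label{eq:mobius}
\omega(\Sigma^{1/2}z)=\frac{\omega(z)+w}{1+\bar w\,\omega(z)} .
\end{equation}
By the mean value property, $\E h(\omega(Y))=h(w)$ for $Y\sim N_2(0,\Sigma)$ and every polynomial $h$. This is the classical link between the angular Gaussian and wrapped Cauchy distributions \citep{Kent88,McCullagh96}.

Squaring the map gives $\Sigma_{11}=s^2|1+w|^2$, $\Sigma_{22}=s^2|1-w|^2$ and $\Sigma_{12}=2s^2\Im w$. If $\rho$ is the correlation, it follows that
\begin{equation}\label{eq:zeta}
\zeta(w):=\log\frac{1+w}{1-w}=\frac12\log\frac{\Sigma_{11}}{\Sigma_{22}}+i\arcsin\rho .
\end{equation}
So $\rho=0$ and $|\rho|\ge\kappa$ place $w$, respectively, in the disjoint compact sets
\[
K_0=\{|w|\le r_0:\ \Im\zeta(w)=0\},\qquad K_1=\{|w|\le r_0:\ |\Im\zeta(w)|\ge\kappa\}.
\]
Put $\tau=\kappa^3$, and let $K_j^\tau$ be the closed $\tau$-neighborhood of $K_j$. Lemma~\ref{lem:poly}, a quantitative instance of Runge's theorem, constructs a polynomial $q$ with $|q-j|\le1/100$ on $K_j^\tau$ for $j=0,1$.

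\subsection{Pseudo-Responses}

Given a tolerance $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:h}
R^2=C_1\log(p/\epsilon),\qquad k=\lceil C_2\kappa^{-5}R^2\rceil,\qquad
h=\sum_{l=k+1}^{2k+1}\binom{2k+1}{l}q^l(1-q)^{2k+1-l}.
\end{equation}
Also set
\begin{equation}\label{eq:A}
A=C_3\,\kappa^{-10}\Lambda^{\pi/\kappa}.
\end{equation}
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order, depending only on $B$ and $\Lambda$. For a pair $e=\{a,b\}$ with $a<b$, write $y_e=(y_a,y_b)$, and write $y_{-e}$ for the other coordinates. The pseudo-response for a single edge is
\begin{equation}\label{eq:single}
\varphi_e(y)=\Re h(\omega(y_e))\cdot I(\|y_{-e}\|_\infty\le R).
\end{equation}
The other coordinates enter only through a truncation. Although it discards few observations, the truncation makes the expectation of $\varphi_e$ respond to the partial correlation instead of the marginal correlation.

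For several edges we cannot simply multiply these statistics, because they are dependent. We use operators that multiply an arbitrary expectation by an edge indicator. For a bounded measurable $g:\R^p\to\R$, let $\hat g(\xi;y_{-e})$ be the Fourier transform of $g(y)I(\|y\|_\infty\le R)$ in the variable $y_e$. Define
\begin{gather*}
L_eg(y)=\frac1{(2\pi)^2}\int_{[-R,R]^2}e^{i\xi^Ty_e}\,\hat g(\xi;y_{-e})\,d\xi,\\
Q^1_eg(y)=\Re h(\omega(y_e))\cdot L_eg(y),\qquad Q^0_eg=g-Q_e^1g .
\end{gather*}
All three functions are real.

\begin{definition}\label{def:pseudo}
Let $F=\{e_1,\dots,e_r\}$ be a set of pairs, let $H\subset F$, and let $\delta\in(0,1]$. Put $g_0=g$ and $g_l=Q_{e_l}^{I(e_l\in H)}g_{l-1}$, where the $l$th operator uses the tolerance $\epsilon_l=p\,(rp/\delta)^{-A^{l-1}}$. The \emph{pseudo-response with bias $\delta$} is $\varphi_{F,H}[g]=g_r$. When $g=1$ we write $\varphi_{F,H}$.
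\end{definition}

\subsection{Tree Selection by Pairwise Comparison}

Deciding between two proposed neighborhoods is easier than deconvolution, and it can be done at a cost free of $p$. Fix a vertex $a$ and put
\[
s_0=B+\Lambda^2\sqrt{2\Delta}\,(1+B),\qquad s_1=s_0+2\sqrt\Lambda,\qquad s_2=B+2s_1\Lambda/\kappa .
\]
Let $S\ne S'$ be subsets of $V\setminus\{a\}$ of size at most $\Delta$. Let $b$ be the least element of their symmetric difference, and let $J=(S\cup S')\setminus\{b\}$. If $b\in S'$, define
\begin{equation}\label{eq:compare}
D_a(y;S,S')=I\bigl(\|y_J\|_\infty\le1,\ s_2\le y_b\le s_2+1\bigr)\cdot\bigl(2I(|y_a|>s_1)-1\bigr).
\end{equation}
Extend the definition by $D_a(y;S',S)=-D_a(y;S,S')$ and $D_a(y;S,S)=0$. The statistic asks whether $y_a$ is large when $y_b$ is the only large coordinate among its proposed neighbors. Lemma~\ref{lem:compare} shows that it favors the true neighborhood by a margin $\eta=\exp(-C\kappa^{-4})$.

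A dyadic partitioning tree $T$ divides $\X$ by repeatedly halving a cell along one coordinate. Its $m_T$ leaves form the partition $\Pi(T)$. Let $\mathcal T_N$ be the set of such trees with all side lengths at least $1/N$. Let $\mathcal F_a$ consist of the trees $T\in\mathcal T_N$ whose leaves are labeled by subsets of $V\setminus\{a\}$ of size at most $\Delta$. We regard each $f\in\mathcal F_a$ as a function on $\X$, and give it the code length
\[
\ell(f)=m_T\bigl(\log(8d)+\Delta\log p\bigr).
\]
The prefix code of \citet{Scott06} gives $\sum_T(8d)^{-m_T}\le1$, and there are at most $p^\Delta$ labels. Hence $\sum_fe^{-\ell(f)}\le1$.

\begin{definition}\label{def:tree}
Let $\pen(f)=2\ell(f)/(\eta n)$. The \emph{comparison estimator} $\hat f_a$ minimizes over $\mathcal F_a$ the criterion
\[
\crit(f)=\pen(f)+\max_{f'\in\mathcal F_a}\Bigl\{\frac1n\sum_{i=1}^nD_a\bigl(y_i;f(x_i),f'(x_i)\bigr)-\pen(f')\Bigr\}.
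\]
\end{definition}

This way of combining antisymmetric tests is borrowed from $\rho$-estimation \citep{Baraud17}.

\subsection{Greedy Partitioning}

Definition~\ref{def:tree} requires a search over trees. Pseudo-responses allow a greedy procedure instead, because they reveal which graphs occur on each side of a split. Given $\gamma\in(0,1)$, say that the pattern $H$ on $F$ is \emph{present} in a cell $\A$ if
\begin{equation}\label{eq:present}
\frac1n\sum_{i=1}^nI(x_i\in\A)\,\varphi_{F,H}(y_i)>\gamma/2,
\end{equation}
where the pseudo-response has bias $\gamma/4$. An edge $e$ is present if the same inequality holds for $\varphi_e$ with $\epsilon=\gamma/4$.

\begin{algo}[Greedy partitioning by deconvolution]\label{algo}\leavevmode
\begin{enumerate}
\item Let $E_0$ be the set of edges present in $\X$. In the remaining steps, compute each pseudo-response from the subvector of $y$ indexed by the endpoints of its pairs and their neighbors in $E_0$.
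\item Start with $F=\emptyset$, which has one pattern. For each $e\in E_0$ in turn, add $e$ to $F$ if this increases the number of patterns present in $\X$.
\item Start with the cell $\X$. Whenever two or more patterns on $F$ are present in a cell, halve it along the first coordinate for which no pattern is present in both halves. Report failure if there is no such coordinate.
\item Label each final cell with the edges present in it.
\end{enumerate}
The algorithm also reports failure if $|F|$ or the number of cells exceeds $1/\gamma$, or if a degree in $E_0$ exceeds $\Delta/\gamma$.
\end{algo}

\section{Theoretical Properties}\label{sec:theory}

Our main result describes the pseudo-responses. The proofs of all theorems are in the appendix.

\begin{theorem}\label{thm:main}
Let $F$ be a set of $r$ pairs, $H\subset F$, $\delta\in(0,1]$ and $\|g\|_\infty\le1$. The function $\varphi=\varphi_{F,H}[g]$ satisfies
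\[
\sup_{\theta\in\Theta}\bigl|\E_\theta\varphi(Y)-I(G_\theta\cap F=H)\,\E_\theta g(Y)\bigr|\le\delta,
\qquad \|\varphi\|_\infty\le(rp/\delta)^{A^r}.
\]
With $\epsilon=\delta$, the function \eqref{eq:single} satisfies $\sup_\theta|\E_\theta\varphi_e(Y)-I(e\in G_\theta)|\le\delta$ and $\|\varphi_e\|_\infty\le(p/\delta)^A$.
\end{theorem}

Take $F$ to be the set of all pairs, integrate over $\theta$, and let $\delta\to0$. This expresses $\E[I(G_\theta=H)g(Y)]$ as a limit of expectations of functions of $Y$ alone, and proves the following.

\begin{corollary}\label{cor:ident}
Let $\nu$ be any probability measure on $\Theta$, let $\theta\sim\nu$, and let $Y\mid\theta\sim P_\theta$. The distribution of $Y$ determines the joint distribution of $(G_\theta,Y)$.
\end{corollary}

In particular, it determines which graphs occur, how often each occurs, and the conditional probability of each graph given $Y$. The measure $\nu$ itself is not determined. To see this, apply the identity in the first example of Section~\ref{sec:examples} in a small ball around a $2\times2$ covariance matrix interior to the class.

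We next show that the form of the exponent \eqref{eq:A} is intrinsic to the problem. Fix a pair $e$, let $X$ be uniform, and consider the minimax risk
\[
\mathcal R_n=\inf_{\hat\psi}\ \sup_{\theta(\cdot)}\ \E\bigl|\hat\psi-\P(e\in G(X))\bigr|
\]
in the model \eqref{eq:model}.

\begin{theorem}\label{thm:rate}
Let $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(i)] For all $p\ge2$ and $n\ge1$,
\[
c_\kappa\,n^{-\alpha_+}\le\mathcal R_n\le2p\,n^{-\alpha_-},\qquad\text{where}\quad
\alpha_-=c\,\kappa^{10}\Lambda^{-\pi/\kappa},\quad \alpha_+=C\kappa^{-1}\Lambda^{-\pi/\kappa}.
\]
The upper bound is attained by the sample mean of $\varphi_e$, for any distribution of $X$ and without using the $x_i$.
\item[(ii)] There is an even integer $K$ with $c/\kappa\le K\le C/\kappa$ such that $\mathcal R_n\ge1/(4\sqrt K)$ whenever $n\le\frac12\binom{p-2}{K}^{1/2}$.
\end{enumerate}
\end{theorem}

Thus the rate is polynomial in $n$ and free of $d$, and the constant $\pi$ in its exponent is exact. By part (ii), the sample size must also grow like a power of $p$, and that power is unbounded as $\kappa\to0$. Since $\varphi_e$ is bounded, Hoeffding's inequality gives finite-sample confidence intervals of length $O(pn^{-\alpha_-})$. These yield a test of the hypothesis that $Y_a$ and $Y_b$ are independent given $(Y_{-e},X)$, even if $X$ is a hidden confounder.

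So far $G(\cdot)$ has been arbitrary. If it is close to a tree, the dependence on $p$ becomes logarithmic and the rate becomes $1/n$. Let $N_a(x)$ be the neighborhood of $a$ in $G(x)$, and let $\err_a(f)=\P(f(X)\ne N_a(X))$.

\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:model}, with any distribution of $X$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $a\in V$,
\[
\err_a(\hat f_a)\le\min_{f\in\mathcal F_a}\Bigl\{\frac{12}{\eta}\err_a(f)+\frac{16\,\ell(f)+8\log(p/\delta)}{\eta^2n}\Bigr\}.
\]
In particular, if $G$ is constant on the leaves of a tree in $\mathcal T_N$ with at most $m$ leaves, then
\[
\max_{a}\err_a(\hat f_a)\le C_\kappa\,\frac{m\log(pd)+\log(1/\delta)}{n}.
\]
Conversely, suppose that $2\le m\le N$, $d(p-1)\ge16$ and $\kappa\le1-1/\Lambda$. Then every estimator $\hat f$ has $\E\err_1(\hat f)\ge c\min\{1,m\log(pd)/n\}$ for some distribution of $(X,Y)$ of this kind.
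\end{theorem}

The lower bound uses only parameters that are constant on the leaves. For fixed $B,\Lambda,\kappa$, arbitrary variation of $\mu$ and $\Omega$ therefore costs a constant factor.

For exact recovery of the partition we assume that it is dyadic and that its elements have enough mass.

\begin{assumption}\label{assump:tree}
There is a dyadic partitioning tree $T^*$ such that $G(x)=G(x')$ if and only if $x$ and $x'$ lie in the same leaf. Each of the $2d$ dyadic halves of each leaf has probability at least $\gamma$.
\end{assumption}

For uniform $X$ and a tree of depth $D$ one may take $\gamma=2^{-D-1}$, whatever the dimension.

\begin{theorem}\label{thm:greedy}
Assume \eqref{eq:model} and Assumption~\ref{assump:tree}. There is a constant $C'=C'(B,\Lambda,\kappa,\gamma)$ such that, if $n\ge C'p^{2A}\log(pd/\delta)$, then with probability at least $1-\delta$ Algorithm~\ref{algo} returns exactly $\Pi(T^*)$ and the graph on each of its elements. It uses at most $C'n(p^2+d)$ arithmetic operations and evaluations of explicit functions of at most $C'$ variables.
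\end{theorem}

The output is the partition itself, with no superfluous splits. No condition on the likelihood gain of individual splits is needed.

\section{Examples}\label{sec:examples}

The first three examples show that each condition in \eqref{eq:class} is needed for Corollary~\ref{cor:ident}. The last two show how splitting by Gaussian likelihood can fail. We take $\kappa\le\kappa_0$, and $p=2$ in all but the last.

\vskip5pt\noindent{\bf No Gap.}
Let $\vartheta$ be uniform on $[0,2\pi]$, let $s>0$ be small, and consider centered Gaussians with covariance
\[
I+s\cos\vartheta\,I\qquad\text{or}\qquad I+s\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.
\]
For every $\xi$, the variable $\xi^T\Sigma\xi$ has the same distribution in both cases. So the two mixtures have the same characteristic function, while their edge probabilities are $0$ and $1$. This is an instance of the mean value theorem of \citet{Asgeirsson37}.

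\vskip5pt\noindent{\bf Unbounded Means.}
Let $u=(1,1)^T$. The distribution $N_2(0,I+2\kappa uu^T)$ has an edge. It is also the mixture of the edgeless distributions $N_2(\sqrt{2\kappa}Zu,I)$ over $Z\sim N(0,1)$. If $B$ is finite, truncating $Z$ changes the mixture by at most $2e^{-B^2/(4\kappa)}$ in total variation. Together with the construction in Lemma~\ref{lem:hide}, this shows that the constant $C_\kappa$ in Theorem~\ref{thm:oracle} must grow at least exponentially in $1/\kappa$ when $B>0$.

\vskip5pt\noindent{\bf Unbounded Spectrum.}
Appendix~\ref{app:rate} constructs two equal mixtures of centered Gaussians that satisfy the gap condition and have different edge probabilities. Both satisfy $\E\exp(\|\Omega\|+\|\Omega^{-1}\|)<\infty$. The spectral bound thus cannot be relaxed even to an exponential moment.

\vskip5pt\noindent{\bf Cancelling Correlations.}
Let $X$ be uniform, let $\mu=0$, and let the variances be one. Let the correlation alternate between $\kappa$ and $-\kappa$ on slabs of width $1/(2N)$. The covariance on every cell of every tree in $\mathcal T_N$ is the identity, so the best Gaussian fit has no edge anywhere. The true graph has an edge everywhere, and Theorem~\ref{thm:oracle} applies with $m=1$.

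\vskip5pt\noindent{\bf Splits with No Gain.}
Let $X$ be uniform with $d\ge3$, and let $z_j=\pm1$ indicate the half of $[0,1)$ containing $X_j$. Let $Y\in\R^6$ consist of three conditionally independent standardized pairs. Give them correlation $\kappa$ when $z_1z_2$, $z_2z_3$ and $z_1z_2z_3$, respectively, equal one, and correlation zero otherwise. Each product is independent of each $z_j$. Hence every first split leaves the mean and covariance unchanged, and has zero population gain for greedy Go-CART. The eight octants have distinct graphs, so Theorem~\ref{thm:greedy} recovers them from $O(\log d)$ observations.

\section{Conclusions}

Under the bounds \eqref{eq:class}, the graph of a conditionally Gaussian vector can be learned even though its mean and precision matrix cannot. The distribution of the graph is identified without covariates, and tree structure in the graph alone gives the minimax rate $m\log(pd)/n$. The results rely on conditional Gaussianity, and their constants are very large for weak edges. Theorem~\ref{thm:rate} shows that no method avoids this cost. We have not determined the best power of $p$ in that theorem, or whether the dependence on $r$ in Theorem~\ref{thm:main} can be reduced.

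\appendix
\section{Proofs of Technical Results}

Throughout, $|\cdot|$ denotes the Euclidean norm on vectors. We use Le Cam's two-point bound and Fano's inequality in their standard forms \citep{Tsybakov09}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:poly}
For $\kappa\le\kappa_0$ there is a polynomial $q$ with $|q-j|\le1/100$ on $K_j^\tau$ for $j=0,1$, and $\log\max_{|w|\le1}|q(w)|\le C\kappa^{-5}\Lambda^{\pi/\kappa}$.
\end{lemma}

\begin{proof}
We first build an entire function close to the sign of $\Im z$, by the classical device of removing jumps with a Cauchy integral. Put
\[
b=\kappa/2-2\kappa^2,\qquad \beta=\frac{\pi(1+\kappa)}{4b}=\frac{\pi}{2\kappa}+O(1),\qquad f(z)=\erf(-i\kappa^{-1}\sinh\beta z).
\]
For $z=x+ib$, the number $v=-i\sinh\beta z=\cosh\beta x\sin\beta b-i\sinh\beta x\cos\beta b$ has $\Re v>0$ and
\[
\Re v^2=\sin^2\beta b-\cos(2\beta b)\sinh^2\beta x\ge\tfrac12+\kappa\beta^2x^2 .
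\]
The identity $1-\erf v=2\pi^{-1/2}e^{-v^2}\int_0^\infty e^{-2vt-t^2}dt$ gives $|1-\erf v|\le e^{-\Re v^2}$ whenever $\Re v\ge0$. Applying this to $v/\kappa$, we obtain
\[
\int_\R|1-f(x+ib)|\,dx\le e^{-1/(2\kappa^2)}.
\]
Since $f$ is odd, the same bound holds for $1+f(x-ib)$.

Let $\Psi_0=f$ on $|\Im z|<b$, and $\Psi_0=\pm1$ on $\pm\Im z>b$. Its upward jumps across the lines $\Im z=\pm b$ are the entire functions $1\mp f$. By the Plemelj formula,
\[
\Psi(z)=\Psi_0(z)-\sum_\pm\frac1{2\pi i}\int_{\R\pm ib}\frac{1\mp f(v)}{v-z}\,dv
\]
has no jumps, so it extends to an entire function. If $d(z)$ is the distance from $z$ to the two lines, then
\begin{equation}\label{eq:glue}
|\Psi(z)-\Psi_0(z)|\le e^{-1/(2\kappa^2)}/d(z).
\end{equation}
In particular $|\Psi\mp1|\le1/200$ on $\pm\Im z\ge\kappa/2-\kappa^2$.

Next, $|\erf v|\le e^{2|v|^2}$ gives $\log|\Psi_0(z)|\le2\kappa^{-2}e^{2\beta|\Re z|}$. The function $|\Psi|^{1/2}$ is subharmonic, and the mean of $d^{-1/2}$ over a disc of radius $\kappa^2$ is at most $C/\kappa$. Averaging over such discs and using \eqref{eq:glue}, we find
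\begin{equation}\label{eq:growth}
\log|\Psi(z)|\le C\kappa^{-2}\Lambda^{\pi/\kappa}\qquad\text{for }|\Re z|\le\log\Lambda+\kappa^2 .
\end{equation}

On the unit disc define
\[
q_0(w)=1+\tfrac12\bigl[\Psi(\zeta(w)-i\kappa/2)-\Psi(\zeta(w)+i\kappa/2)\bigr].
\]
For $|w|\le r_0$ we have $|\Re\zeta(w)|\le\log\Lambda$, and moving such a $w$ by at most $2\tau$ moves $\zeta(w)$ by at most $C\tau\le\kappa^2$. Hence $|\Im\zeta|\le\kappa^2$ on $K_0^\tau$ and $|\Im\zeta|\ge\kappa-\kappa^2$ on $K_1^\tau$. It follows that $|q_0-j|\le1/200$ on $K_j^\tau$. By \eqref{eq:growth}, $|q_0|\le M$ on $|w|\le r_0+2\tau$, where $\log M=C\kappa^{-2}\Lambda^{\pi/\kappa}$.

Let $q$ be the Taylor polynomial of $q_0$ of degree $J=\lceil\tau^{-1}\log(200M/\tau)\rceil$. Cauchy's estimates give $|q-q_0|\le M(1-\tau)^J/\tau\le1/200$ on $|w|\le r_0+\tau$. They also give $|q|\le(J+1)Mr_0^{-J}$ on $|w|\le1$, which completes the proof.
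\end{proof}

The next lemma extends the identity $\E h(\omega(Y))=h(w)$. Even after shifting the mean and multiplying by a Fourier mode, the expectation is controlled by the values of $h$ near $w$.

\begin{lemma}\label{lem:local}
Let $Y\sim N_2(\bar\mu,\Sigma)$, where $\Sigma$ has spectrum in $[1/\Lambda,\Lambda]$. Let $f$ be a polynomial with $|f|\le\epsilon'$ on the closed disc of radius $\tau$ about $w=w(\Sigma)$. Then for every $\xi\in\R^2$,
\[
\bigl|\E\bigl[e^{i\xi^TY}f(\omega(Y))\bigr]\bigr|\le2\epsilon'\exp\bigl\{2\Lambda(|\bar\mu|^2+|\xi|^2)/\tau\bigr\}.
\]
\end{lemma}

\begin{proof}
The function $f_1(z)=f\bigl((z+w)/(1+\bar wz)\bigr)$ is analytic near the closed unit disc. For $|z|\le\tau/2$ the argument of $f$ is within $2|z|\le\tau$ of $w$, so $|f_1(z)|\le\epsilon'$.

Let $u=\Sigma^{-1/2}\bar\mu+i\Sigma^{1/2}\xi$, so that $|u|^2\le\Lambda(|\bar\mu|^2+|\xi|^2)$. Let $Z\sim N_2(0,I)$. By a change of measure, \eqref{eq:mobius} and polar coordinates, the expectation equals
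\[
e^{-\bar\mu^T\Sigma^{-1}\bar\mu/2}\ \E\,\frac1{2\pi}\int_0^{2\pi}e^{|Z|(u_1\cos\vartheta+u_2\sin\vartheta)}f_1(e^{2i\vartheta})\,d\vartheta .
\]
The integrand is periodic and analytic for $\Im\vartheta\ge0$. Shift the contour to the line on which $|e^{2i\vartheta}|=\tau/2$. There $|f_1|\le\epsilon'$ and $|\cos\vartheta|^2+|\sin\vartheta|^2\le2/\tau$. The modulus of the expectation is therefore at most
\[
\epsilon'\,\E e^{|Z||u|\sqrt{2/\tau}}\le\epsilon'e^{2|u|^2/\tau}\,\E e^{|Z|^2/4}=2\epsilon'e^{2|u|^2/\tau}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:op}
Let $\epsilon\in(0,1]$, $\|g\|_\infty\le1$, $\theta\in\Theta$ and $j=I(e\in G_\theta)$. Then
\[
|\E_\theta Q_e^1g-j\,\E_\theta g|=|\E_\theta Q_e^0g-(1-j)\,\E_\theta g|\le\epsilon,\qquad |\E_\theta\varphi_e-j|\le\epsilon .
\]
The functions $Q_e^1g$, $Q_e^0g$ and $\varphi_e$ are bounded by $(p/\epsilon)^{A-1}$.
\end{lemma}

\begin{proof}
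Where $|q|\le1/100$, formula \eqref{eq:h} gives $|h|\le4^k(0.01)^{k+1}(1.01)^k\le e^{-k}$. Replacing $q$ by $1-q$ replaces $h$ by $1-h$. Thus $|h-j|\le e^{-k}$ on $K_j^\tau$.

Condition on $Y_{-e}=y_{-e}$. If $\|y_{-e}\|_\infty>R$, then $L_eg$, $Q^1_eg$, $\varphi_e$ and $g_R:=gI(\|\cdot\|_\infty\le R)$ all vanish. Otherwise $Y_e\sim N_2(\bar\mu,\Sigma)$ with
\[
\Sigma=(\Omega_{ee})^{-1},\qquad \bar\mu=\mu_e-\Sigma\,\Omega_{e,-e}(y_{-e}-\mu_{-e}).
\]
We may assume $R\ge\max(1,2B)$, so \eqref{eq:degree} gives $|\bar\mu|\le CR/\kappa$. The correlation of $\Sigma$ is $-\Omega_{ab}/\sqrt{\Omega_{aa}\Omega_{bb}}$, so $w(\Sigma)\in K_j$ by \eqref{eq:zeta}.

Since $|\hat g|\le4R^2$, the function $L_eg$ is an integral of modes $e^{i\xi^Ty_e}$ with $|\xi|^2\le2R^2$, against a measure of total variation at most $R^4$. Apply Lemma~\ref{lem:local} to $f=h-j$, integrate, and take real parts:
\begin{equation}\label{eq:e1}
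\bigl|\E_\theta[Q_e^1g-jL_eg\mid y_{-e}]\bigr|\le2R^4\exp(-k+C\kappa^{-5}R^2).
\end{equation}
Parseval's identity gives
\begin{equation}\label{eq:e2}
\bigl|\E_\theta[L_eg-g_R\mid y_{-e}]\bigr|\le\frac{R^2}{\pi^2}\int_{|\xi|>R}e^{-|\xi|^2/(2\Lambda)}d\xi\le\Lambda R^2e^{-R^2/(2\Lambda)}.
\end{equation}
Finally,
\begin{equation}\label{eq:e3}
|\E_\theta(g_R-g)|\le P_\theta(\|Y\|_\infty>R)\le2p\,e^{-R^2/(8\Lambda)}.
\end{equation}
Choose $C_1$ so that \eqref{eq:e2} and \eqref{eq:e3} are at most $\epsilon/3$, and then $C_2$ so that \eqref{eq:e1} is at most $\epsilon/3$. This proves the first claim. For $\varphi_e$, use Lemma~\ref{lem:local} with $\xi=0$ and the tail bound in \eqref{eq:e3}.

On the unit circle $|h|\le(1+2|q|)^{2k+1}$. By Lemma~\ref{lem:poly}, the logarithm of this bound is at most $C\kappa^{-10}\Lambda^{\pi/\kappa}\log(p/\epsilon)$. Since $|L_eg|\le R^4$, the last claim follows for $C_3$ large.
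\end{proof}

We now prove the theorem. Let $M=rp/\delta$, so that $p/\epsilon_l=M^{A^{l-1}}$. Lemma~\ref{lem:op} and induction give $\|g_l\|_\infty\le M^{A^l-1}$. By linearity, the $l$th operator multiplies $\E_\theta g_{l-1}$ by the indicator that $G_\theta$ and $H$ agree at $e_l$, up to an error of at most $\epsilon_l\|g_{l-1}\|_\infty\le p/M=\delta/r$. Later steps multiply this error by $0$ or $1$, so the total error is at most $\delta$. The statement about $\varphi_e$ is contained in Lemma~\ref{lem:op}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The sample mean of $\varphi_e$ has risk at most $\delta+(p/\delta)^An^{-1/2}$. Taking $\delta=pn^{-1/(2A+2)}$ gives the upper bound, which is trivial if this number exceeds one. Both lower bounds use the following reduction.

\begin{lemma}\label{lem:hide}
If $\nu,\nu'$ are probability measures on $\Theta$ with $n\TV(P_\nu,P_{\nu'})\le1/2$, then $\mathcal R_n\ge|\nu(e\in G_\theta)-\nu'(e\in G_\theta)|/4$.
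\end{lemma}

\begin{proof}
Divide $\X$ into $M$ equal slabs, and draw the value of $\theta(\cdot)$ on each slab independently from $\nu$. The $x_i$ fall in distinct slabs except with probability at most $n^2/M$. So the distribution of the data is within $n^2/M$ of the one in which the $y_i$ are drawn from $P_\nu$ independently of the $x_i$. The target has mean $\nu(e\in G_\theta)$ and variance at most $1/(4M)$. Do the same for $\nu'$, apply Le Cam's bound, and let $M\to\infty$.
\end{proof}

\noindent{\bf The lower bound in (i).}
It suffices to treat $p=2$, since independent standard normal coordinates can be appended. We construct an exact linear relation between Gaussians with and without an edge, and then truncate it to $\Theta$. As in Holmgren's method, the relation comes from solving an adjoint equation with analytic data.

\vskip5pt\noindent\emph{Step 1: a differential equation.}
Let $(u,t)\in\R^2\times(-\pi/2,\pi/2)$ index the centered Gaussian with standard deviations $e^{u_1},e^{u_2}$ and correlation $\sin t$. Its characteristic function at a fixed $\xi$ is
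\[
\Phi_0(u,t)=\exp\bigl\{-\tfrac12e^{2u_1}\xi_1^2-\tfrac12e^{2u_2}\xi_2^2-e^{u_1+u_2}\xi_1\xi_2\sin t\bigr\}.
\]
Write $\partial_j=\partial/\partial u_j$. Direct differentiation shows that $\Phi_0$ solves
\begin{equation}\label{eq:pde}
\Phi_{tt}+\tan t\,(\partial_1+\partial_2)\Phi_t-\partial_1\partial_2\Phi=0 .
\end{equation}
So does $\Phi(u,t):=\frac12[\Phi_0(u,t)+\Phi_0(u,-t)]$, which also has $\Phi_t(u,0)=0$. Put $t_0=\arcsin\kappa$ and $t_1=t_0+\kappa^2$. The function $\Phi$ and its derivatives are bounded on $\R^2\times[0,t_1]$.

\vskip5pt\noindent\emph{Step 2: the adjoint system.}
For $z\in\mathbb C^2$, let $\mathsf U(t;z)$ and $\mathsf W(t;z)$ solve on $[0,t_1]$
\[
\mathsf U'=\mathsf W-(z_1+z_2)\tan t\;\mathsf U,\qquad \mathsf W'=z_1z_2\mathsf U,\qquad \mathsf U(t_1/2)=0,\quad\mathsf W(t_1/2)=1 .
\]
They are entire in $z$ with real Taylor coefficients, and $\mathsf W(t;0)=1$. Let $s=1+(|z_1|+|z_2|)/2$. The quantity $s|\mathsf U|+|\mathsf W|$ has logarithmic derivative at most $s(1+2\tan t_1)$ in absolute value. Hence
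\[
|\mathsf U|,\ |\mathsf W|\le Ce^{b(|z_1|+|z_2|)},\qquad b=(1+2\tan t_1)\,t_1/4=\kappa/4+O(\kappa^2).
\]
By Cauchy's estimates and Stirling's formula, the coefficients of $z_1^jz_2^l$ in $\mathsf U$ and $\mathsf W$ are bounded by $C(j+1)(l+1)b^{j+l}/(j!\,l!)$.

For $\lambda\ge1$ put
\[
b'=(1+\kappa)b,\qquad \beta=\frac{(1-\kappa)\pi}{2b'}=\frac{2\pi}\kappa+O(1),\qquad g(x)=e^{-\lambda\cosh\beta x}.
\]
If $x$ is real and $|z-x|\le b'$, then $\cos(\beta\Im z)\ge\kappa$ and $\cosh(\beta\Re z)\ge e^{-\pi/2}\cosh\beta x$. Therefore
\[
|g^{(j)}(x)|\le j!\,(b')^{-j}\,\bar g(x),\qquad \bar g(x)=\exp\{-\tfrac15\lambda\kappa\cosh\beta x\}.
\]
Define $U(u,t)$ and $W(u,t)$ by replacing $z_1^jz_2^l$ with $g^{(j)}(u_1)g^{(l)}(u_2)$ in the Taylor series of $\mathsf U$ and $\mathsf W$. Since $b<b'$, these series converge, as do their first two derivatives in $u$. By the differential equations for the coefficients, so do their first derivatives in $t$. All are bounded by $C_\kappa\bar g(u_1)\bar g(u_2)$, with $C_\kappa$ independent of $\lambda$. Termwise,
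\begin{equation}\label{eq:adj}
U_t=W-\tan t\,(\partial_1+\partial_2)U,\qquad W_t=\partial_1\partial_2U,\qquad \int W(u,t)\,du=\Bigl(\int g\Bigr)^2 .
\end{equation}

\vskip5pt\noindent\emph{Step 3: an exact relation.}
Let $J(t)=\int(W\Phi-U\Phi_t)\,du$. By \eqref{eq:adj}, integration by parts in $u$, and \eqref{eq:pde},
\[
J'(t)=\int U\,\bigl[\partial_1\partial_2\Phi-\tan t\,(\partial_1+\partial_2)\Phi_t-\Phi_{tt}\bigr]\,du=0 .
\]
Let $\chi$ be a smooth probability density supported in $(t_0,t_1)$. The identity $J(0)=\int\chi J\,dt$ reads
\[
\int W(u,0)\,\Phi(u,0)\,du=\iint\bigl[\chi W+(\chi U)_t\bigr]\,\Phi\,du\,dt .
\]
The left side is the characteristic function of $P_{\sigma_0}$, for a signed measure $\sigma_0$ on Gaussians with correlation zero. The right side is that of $P_{\sigma_1}$, for a signed measure $\sigma_1$ on Gaussians whose correlation has magnitude in $[\kappa,\sin t_1]$. Neither measure depends on $\xi$, so $P_{\sigma_0}=P_{\sigma_1}$. Each measure has total variation at most $C_\kappa$ and total mass $(\int g)^2\ge c_\kappa e^{-3\lambda}$.

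The positive and negative parts of $\sigma_1-\sigma_0$ have equal mass. Once normalized, they give the third example of Section~\ref{sec:examples}. The exponential moment there is finite because $\beta>2$.

\vskip5pt\noindent\emph{Step 4: truncation.}
Let $u_0=\frac12\log\Lambda-\kappa$. For $\|u\|_\infty\le u_0$ and $|t|\le t_1$, the eigenvalues of the covariance lie in
\[
[e^{-2u_0}(1-\sin t_1),\ e^{2u_0}(1+\sin t_1)]\subset[1/\Lambda,\Lambda].
\]
Let $\Gamma=\frac{\kappa}{10}\cosh\beta u_0$. Since $\beta u_0=(\pi/\kappa)\log\Lambda+O(1)$, we have $\Gamma\ge c\kappa\Lambda^{\pi/\kappa}$, and $\Gamma\ge6$ for $\kappa\le\kappa_0$. For $|x|>u_0$,
\[
\bar g(x)\le e^{-\lambda\Gamma}\exp\{-\tfrac{\kappa}{10}\cosh\beta x\}.
\]
So $\sigma_0$ and $\sigma_1$ have variation at most $C_\kappa e^{-\lambda\Gamma}$ on the set $\|u\|_\infty>u_0$.

Restrict $\sigma_1-\sigma_0$ to $\|u\|_\infty\le u_0$ and divide by a constant $C_\kappa$. For large $\lambda$, this gives a signed measure $\sigma$ on $\Theta$ of total variation at most one, with
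\[
\sigma(e\in G_\theta)\ge c_\kappa e^{-3\lambda},\qquad |\sigma(\Theta)|\le\|P_\sigma\|_1\le C_\kappa e^{-\lambda\Gamma}.
\]
Complete its positive and negative parts to probability measures $\nu,\nu'$ by adding mass at $\theta=(0,I)$. Then $\TV(P_\nu,P_{\nu'})\le C_\kappa e^{-\lambda\Gamma}$. Taking $\lambda=\Gamma^{-1}\log(2C_\kappa n)$ in Lemma~\ref{lem:hide} yields $\mathcal R_n\ge c_\kappa n^{-3/\Gamma}$ for large $n$. Since $\mathcal R_n$ is nonincreasing, the bound holds for all $n$ after decreasing $c_\kappa$.

\vskip5pt\noindent{\bf The lower bound in (ii).}
Let $e=\{1,2\}$, $s^2=2\kappa$ and $K=2\lfloor c_0/\kappa\rfloor$, for a small constant $c_0=c_0(\Lambda)\ge\kappa_0$. Let $u$ be the indicator vector of $e$. For $J\subset V\setminus e$ with $|J|\le K$ and indicator vector $v$, put
\[
\Omega_J=I+(|J|-K/2)\,s^2uu^T-s(uv^T+vu^T).
\]
We have $\|\Omega_J-I\|\le Ks^2+s\sqrt{2K}$. For small $c_0$ the spectrum therefore lies in $[1/\Lambda,\Lambda]$ and the diagonal is at most $2$, so $(0,\Omega_J)\in\Theta$. The edge $e$ is absent exactly when $|J|=K/2$.

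The distribution of $Y_e$ does not depend on $J$. Given $Y_e$, the other coordinates are independent with unit variance. They have mean $s(Y_1+Y_2)$ on $J$ and mean zero off $J$. Let $P_j$ be the mixture over uniformly chosen sets $J$ of size $j$. Let $1+Z_c$ be the likelihood ratio for shifting coordinate $c$. Under $P_0$, given $Y_e$, the $Z_c$ are independent and centered, with variance $e^{s^2(Y_1+Y_2)^2}-1$.

Let $M_l$ be the average of $\prod_{c\in J}Z_c$ over sets $J$ of size $l$. Then $dP_j/dP_0=\sum_l\binom jlM_l$, and binomial inversion gives
\[
\sum_{j=0}^K(-1)^j\binom Kj\frac{dP_j}{dP_0}=M_K .
\]
By orthogonality, for small $c_0$,
\[
\E_0M_K^2\le\binom{p-2}K^{-1}\E_0\,e^{Ks^2(Y_1+Y_2)^2}\le2\binom{p-2}K^{-1}.
\]
Define $\nu$ and $\nu'$ by drawing $j$ from the binomial distribution with parameters $(K,1/2)$, conditioned to be even and odd respectively, and then drawing $J$. Then $\TV(P_\nu,P_{\nu'})=2^{-K}\E_0|M_K|\le\binom{p-2}K^{-1/2}$. The edge probabilities differ by $2^{1-K}\binom K{K/2}\ge K^{-1/2}$. Lemma~\ref{lem:hide} completes the proof. \qed

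\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{lemma}\label{lem:compare}
There is $\eta=\exp(-C\kappa^{-4})$ such that $\E_\theta D_a(Y;S,S')\ge\eta$ whenever $\theta\in\Theta$, $S'$ is the neighborhood of $a$ in $G_\theta$, and $S\ne S'$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in the first indicator of \eqref{eq:compare}. It involves at most $2\Delta$ coordinates and has volume at least one. Bounding their density from below gives
\[
P_\theta(\mathcal E)\ge(2\pi\Lambda)^{-\Delta}\exp\bigl\{-\tfrac\Lambda2\bigl[2\Delta(1+B)^2+(s_2+1+B)^2\bigr]\bigr\}\ge2\eta,
\]
since $\Delta$ and $s_2$ are at most $C\kappa^{-2}$.

Given the other coordinates, $Y_a$ has variance at most $\Lambda$ and mean $\mu_a+\sum_{c\in J\cup\{b\}}\beta_c(y_c-\mu_c)$. Here $\beta_c=-\Omega_{ac}/\Omega_{aa}$, so $|\beta|\le\Lambda^2$. On $\mathcal E$, the terms other than the one for $b$ sum to at most $s_0$ in magnitude.

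If $b$ is not a neighbor of $a$, the mean has magnitude at most $s_0=s_1-2\sqrt\Lambda$. If $b$ is a neighbor, then $|\beta_b|\ge\kappa/\Lambda$, and the mean has magnitude at least $2s_1-s_0=s_1+2\sqrt\Lambda$. In either case Chebyshev's inequality shows that, given $\mathcal E$, we have $D_a(Y;S,S')=1$ with probability at least $3/4$.
\end{proof}

Fix $a$, and let $\bar D(f,f')$ be the empirical mean in Definition~\ref{def:tree}. By the lemma and $|D_a|\le1$, its expectation is at least
\[
\eta\bigl(\err_a(f)-\err_a(f')\bigr)-\err_a(f').
\]
Each summand vanishes unless $f(x_i)\ne f'(x_i)$, so it has variance at most $v=\err_a(f)+\err_a(f')$. Let $t=\ell(f)+\ell(f')+\log(p/\delta)$. By Bernstein's inequality, except with probability $e^{-t}$, the mean $\bar D(f,f')$ falls below its expectation by at most
\[
\sqrt{\frac{2vt}n}+\frac{2t}{3n}\le\frac{\eta v}2+\frac{2t}{\eta n}.
\]
Take a union bound over $a,f,f'$, and put $\epsilon=2\log(p/\delta)/(\eta n)$. With probability at least $1-\delta$, for all $a,f,f'$,
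\begin{equation}\label{eq:bern}
\bar D(f,f')\ge\tfrac\eta2\err_a(f)-3\err_a(f')-\pen(f)-\pen(f')-\epsilon .
\end{equation}
Since $\bar D(f,f')=-\bar D(f',f)$, this gives $\crit(f)\le3\err_a(f)+2\pen(f)+\epsilon$ for every $f$. Applying \eqref{eq:bern} to $(\hat f_a,f)$ gives
\[
\crit(\hat f_a)\ge\tfrac\eta2\err_a(\hat f_a)-3\err_a(f)-2\pen(f)-\epsilon .
\]
The oracle inequality follows from $\crit(\hat f_a)\le\crit(f)$.

For the lower bound, let $m'$ be the largest power of two not exceeding $m/2$. Cut $\X$ into $m'$ equal slabs along the first coordinate. For each slab, independently choose a uniform pair $(k,b)\in\{1,\dots,d\}\times\{2,\dots,p\}$. Let $\mu=0$ and $\Omega=I$, except that $\Omega_{1b}=\Omega_{b1}=\kappa$ on the upper half of the slab along coordinate $k$. Let $X$ be uniform with probability $\varrho$, and equal to the origin otherwise.

Given the pairs of the other slabs, the mutual information between the pair of one slab and the data is at most $Cn\varrho/m'$. Take $\varrho=\min\{1,cm'\log(d(p-1))/n\}$. By Fano's inequality, any estimate of this pair is wrong with probability at least $1/2$. Distinct pairs give functions $N_1$ that differ on at least half of the slab. So when the pair closest to $\hat f$ is wrong, $\hat f$ errs on at least a quarter of the slab. Summing over the slabs gives an average risk of at least $\varrho/8$. \qed

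\subsection{Proof of Theorem~\ref{thm:greedy}}

The tree $T^*$ has $m\le1/(2\gamma)$ leaves. Consider first the ideal run, in which the left side of \eqref{eq:present} is replaced by $\P(X\in\A,\ G(X)\cap F=H)$. This run is deterministic.

Step 1 returns the union of the $m$ graphs, which has degree at most $m\Delta$. In Step 2 the number of patterns increases at most $m-1$ times, so $|F|\le m-1$. The final $F$ distinguishes all the graphs. Indeed, if two graphs differed at $e$ and agreed on the final $F$, then $e$ would have been added when it was examined.

We claim that every cell in Step 3 is a dyadic box that is a union of leaves of $T^*$. Let $\A$ be such a cell, containing at least two leaves. When $\A$ is halved along a coordinate, each leaf in $\A$ either lies on one side or is cut into its own two dyadic halves. So a pattern is present in a half exactly when its leaf meets that half. The algorithm therefore accepts exactly the splits that cut no leaf, and these preserve the claim.

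Such a split exists. Let $\A'\supset\A$ be the cell of the lowest common ancestor in $T^*$ of the leaves in $\A$, and let $k$ be the coordinate along which $T^*$ splits it. The box $\A$ meets both children of $\A'$. Its $k$th side is thus a dyadic subinterval of the $k$th side of $\A'$ that meets both halves, so the two sides are equal. Halving $\A$ along $k$ then uses the same hyperplane as $T^*$, and cuts no leaf.

Hence the ideal run stops after $m-1$ splits with the partition $\Pi(T^*)$, and Step 4 labels it correctly. It evaluates at most $C'(p^2+d)$ probabilities, each of which is zero or at least $\gamma$.

We next justify the use of subvectors. Let $V'$ consist of the endpoints of the pairs in question and their neighbors in $E_0$, so that $|V'|\le2m(1+m\Delta)$. The precision matrix of $Y_{V'}$ is a Schur complement of $\Omega$. Its spectrum lies in $[1/\Lambda,\Lambda]$. Its rows at the endpoints equal those of $\Omega$, because the endpoints have no neighbors outside $V'$. Apart from the bounds on the mean and spectrum, the proof of Lemma~\ref{lem:op} uses only these rows. So Theorem~\ref{thm:main} applies to $Y_{V'}$ with $|V'|$ in place of $p$.

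All pseudo-responses in the ideal run thus have bias at most $\gamma/4$ and are bounded by $C'p^A$. By Hoeffding's inequality and a union bound over this fixed list, the stated sample size makes every empirical mean lie strictly within $\gamma/4$ of its expectation, with probability at least $1-\delta$. On this event the actual run makes the same decisions as the ideal run, by induction on the steps.

Finally, in Step 1 all truncation indicators for one observation can be read from its three largest coordinates in absolute value. The other factor of $\varphi_e$ is a function of two variables. The later pseudo-responses involve at most $C'$ variables. This gives the operation count. \qed

\end{document}
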